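# Minimax Rates for Mapping Generic Periodic Terrain without Localization using Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a vehicle can map a terrain when it does not know where it is. The terrain is a periodic function in a reproducing kernel Hilbert space (RKHS). The vehicle can be steered, its pose has a Brownian drift of known intensity, and it measures only the elevation beneath it, in white noise. We treat vehicles of known heading in any dimension $d$, and a planar car whose heading also drifts. Let $\lambda(n)^2$ be the Fourier coefficient of the kernel at frequencies of size $n$. We assume that $\lambda$ decreases fast enough, and that the terrain lies in a ball on which an open and dense recognizability condition holds. Errors are measured up to rigid motion. For all large $n$, the paper 1) constructs an estimator whose error at time $T$ is $O(\lambda(n)+n^{Cn}T^{-1/2})$, and 2) proves a minimax lower bound of order $\min\{\lambda(n),n^{cn}T^{-1/2}\}$, even with feedback steering and a noisy absolute position sensor. These bounds determine which of these kernels admit a polynomial rate. For the periodized Gaussian kernel the minimax rate is $T^{-1/2+o(1)}$, as it is with exact localization. For Sobolev kernels of order $r$, with $r>4+d/2$ for known heading and $r>10$ for the car, its exact order is $(\log\log T/\log T)^r$.

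## 1. Introduction

### 1.1 Motivation: Terrain Mapping without Localization

Bobade, Majumdar, Pereira, Kurdila and Ferris [1] proposed to build terrain maps online by regarding the terrain as an element of an RKHS. They identified localization and closing the loop as central difficulties, and they sought rates of convergence in function spaces like those of learning theory. Their learning law, however, evaluates the kernel at the true position of the vehicle. It therefore presupposes that localization has been solved.

This paper removes that assumption in a stochastic version of their model. Dead reckoning loses the position after a bounded time, and a single noisy elevation does not identify a place. We ask how accurate the map can become, and how the answer depends on the kernel. The two families of kernels studied in [1] behave very differently. For the periodized Gaussian kernel, the loss of localization does not change the exponent of the rate. For kernels that generate Sobolev spaces of high enough order, as multiscale kernels can, it turns a polynomial rate into a logarithmic one.

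### 1.2 Related Research

#### 1.2.1 Online Estimation and Probabilistic Mapping

Later analyses of RKHS embedding [2], and recent rates for kernel learning from one trajectory [3], assume that the argument of the unknown function is observed. The classical convergence theory of simultaneous localization and mapping concerns finitely many identifiable landmarks [4]. Methods that represent a featureless field by a Gaussian process are used in practice [5], but we know of no function space rates for them.

#### 1.2.2 Regression on Hidden Variables

The closest statistical work is that of Dumont and Le Corff [6], also motivated by mapping. They observe a vector valued function along a hidden stationary sequence. When the function is an embedding, they prove identifiability and consistency, and they leave the rate of convergence of the map open. Their sensor is passive and works in discrete time. Ours is scalar, steered, and works in continuous time, so we answer the corresponding question for a different model.

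Gross [7] reconstructs sceneries on tori from the exact trace of a hidden Lévy process, a qualitative result. Kumar [8] obtains rates for bandlimited fields on an interval sampled at unknown locations, as the sampling rate grows. Logarithmic rates are familiar in regression with Gaussian errors in the variables [9]. For independently shifted curves with unknown shift law, Bontemps and Gadat [10] prove logarithmic upper and lower bounds that do not match. Lower bounds for multi-reference alignment rest on pairs of signals whose low order invariants agree [11]. Our pair of terrains is of this kind, but it must remain indistinguishable along one long path chosen by feedback.

#### 1.2.3 Tools

Several ideas are borrowed. That a function is determined up to a group by the range of its differential invariants is Cartan's signature method [12]. Estimating a nonlinear functional through unbiased estimates of an approximating polynomial is the method of [13]. We also use polar forms of polynomials [14] and kernel mean embeddings [15]. The main new steps are the stability estimate of Theorem 2 and the comparison of two nonlinear filters in Lemma 6.

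### 1.3 Overview of Our Results

#### 1.3.1 The Estimation Problem

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, with Haar measure of mass one. The terrain is a function $f:\mathbb T^d\to\mathbb R$. The vehicle has a pose $q\in\mathbb T^p$, whose first $d$ coordinates are its position $x$. The initial pose is uniformly distributed, and

$$dq_t=\sum_{i\in\mathcal I}u_i(t)V_i(q_t)\,dt+\Sigma\,dW_t. \tag{1.1}$$

The command $u(t)$ lies in a bounded set $U$ with nonempty interior. This set may be small, and it need not allow the vehicle to stop or reverse. We consider two vehicles.

* **Vehicle I (known heading).** Here $p=d\ge1$, $V_i=\partial_{x_i}$, $\mathcal I=\{1,\dots,d\}$ and $\Sigma=\sigma I$. The case $d=1$ is the circular track of [1].
* **Vehicle II (planar car).** Here $d=2$, $q=(x_1,x_2,\vartheta)$, $\Sigma=\operatorname{diag}(\sigma,\sigma,\sigma')$, and
$$V_1=\cos\vartheta\,\partial_{x_1}+\sin\vartheta\,\partial_{x_2},\qquad V_3=\partial_\vartheta,\qquad V_2=[V_3,V_1].$$
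Only the speed and the turning rate are commanded, so $\mathcal I=\{1,3\}$.

The constants $\sigma,\sigma'>0$ are known. As in [1], the terrain drives a known linear plant whose state $\xi$ is measured. We include input noise, so that $d\xi=A\xi\,dt+B(f(x_t)dt+\epsilon\,d\beta_t)$ with $B\ne0$ and $\epsilon>0$. Measuring $\xi$ is equivalent to measuring

$$dY_t=f(x_t)\,dt+\epsilon\,d\beta_t. \tag{1.2}$$

Here $W$ and $\beta$ are standard Brownian motions, and $q_0,W,\beta$ are independent.

Let $\mathcal G$ be the group of translations of $\mathbb T^d$, extended by quarter turns for Vehicle II. It acts on poses and preserves the fields $V_i$, Haar measure, and the law of the noise. The data therefore cannot distinguish $f$ from $f\circ G$. We use the loss

$$\varrho(f,g)=\min_{G\in\mathcal G}\|f-g\circ G\|,$$

where $\|\cdot\|$ denotes the $L^2$ norm.

A *strategy* consists of a steering law and an estimate $\hat f$ formed at time $T$. Both may use past measurements and an independent random seed. Under feedback, the law of the system is defined by Girsanov's theorem. The minimax risk over a class $\mathcal F$ is

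$$\mathcal R_T(\mathcal F)=\inf_{\text{strategies}}\ \sup_{f\in\mathcal F}\ \mathbb E\,\varrho(f,\hat f).$$

We write $\mathcal R_T^+(\mathcal F)\le\mathcal R_T(\mathcal F)$ for the risk when the vehicle also carries an absolute pose sensor,

$$dY'_t=(\cos q_{t,i},\sin q_{t,i})_{i\le p}\,dt+\epsilon'\,d\beta'_t,$$

with independent noise of fixed level $\epsilon'>0$.

#### 1.3.2 Stability and Convergence Rates

Suppose that the kernel satisfies the smoothness condition (2.1), and that $\mathcal F$ is a closed ball of recognizable terrains in the sense of Definition 1. Theorems 3 and 4 show that, for all $T\ge1$ and all large $n$,

$$c\min\Big\{\lambda(n),\frac{n^{cn}}{\sqrt T}\Big\}\ \le\ \mathcal R_T^+(\mathcal F)\ \le\ \mathcal R_T(\mathcal F)\ \le\ C\Big(\lambda(n)+\frac{n^{Cn}}{\sqrt T}\Big). \tag{1.3}$$

If the position were known, the coefficients $T^{-1}\int_0^Te^{-\mathrm im\cdot x_t}dY_t$ with $|m|\le n$ would give the error $C(\lambda(n)+n^{d/2}T^{-1/2})$ under a constant command. Losing the position thus replaces a power of $n$ by a power of $n!$.

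Section 2 describes the kernels and terrains. Section 3 constructs the estimator, Section 4 proves the upper bound, and Section 5 proves the lower bound. Section 6 evaluates the rates.

## 2. Reproducing Kernel Hilbert Spaces and Recognizable Terrains

Fix an integer $k$, with $k\ge2$ for Vehicle I and $k\ge3$ for Vehicle II. Set $\nu=2k$ in the first case and $\nu=2k+3$ in the second. Let $\langle m\rangle=\max(1,|m|)$, and let $\lambda$ be positive and continuous on $[1,\infty)$. The space $H$ has kernel and norm

$$\sum_{m\in\mathbb Z^d}\lambda(\langle m\rangle)^2e^{\mathrm im\cdot(x-y)},\qquad \|g\|_H^2=\sum_m\frac{|g_m|^2}{\lambda(\langle m\rangle)^2},$$

where the $g_m$ are the Fourier coefficients of the real function $g$. We assume throughout that

$$t^s\lambda(t)\text{ is nonincreasing for large }t,\text{ for some }s>\nu+d/2. \tag{2.1}$$

Then $H\hookrightarrow H^s\hookrightarrow C^\nu$, and the ball $\mathcal B_R=\{\|g\|_H\le R\}$ is compact in $C^\nu$. Constants $c,C>0$ may change from line to line. They may depend on the model, the kernel, $k$ and the class of terrains, but never on $n$, $N$, $T$ or the steering law.

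**Example: the exponential kernel.** The periodization of $e^{-|x-y|^2/\varsigma^2}$ corresponds, up to equivalence of norms, to $\lambda(t)=e^{-\varsigma^2t^2/8}$. Condition (2.1) holds for every $k$, and the elements of $H$ are analytic.

**Example: Sobolev kernels.** The choice $\lambda(t)=t^{-r}$ gives $H=H^r(\mathbb T^d)$, and (2.1) holds when $r>\nu+d/2$. Our results are unaffected by passing to an equivalent norm. They therefore apply to every kernel with this native space. Multiscale kernels with Sobolev native spaces are constructed in [16].

We regard terrains as functions of the pose. The *signature* of order $k$ is

$$J^kg=(V^\alpha g)_{|\alpha|\le k},\qquad V^\alpha=V_1^{\alpha_1}\cdots V_d^{\alpha_d}.$$

It lists the derivatives of the terrain in the frame of the vehicle. We write $J=J^{k+1}$ and let $d'$ be its number of components. The fields $V_1,\dots,V_d$ commute. For the car we also have $[V_3,V_1]=V_2$, $[V_3,V_2]=-V_1$ and $V_3g=0$. Hence

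$$V_jJ^kg\text{ is a fixed linear function of }Jg,\qquad 1\le j\le p. \tag{2.2}$$

**Definition 1.** A terrain $f$ is *recognizable* (at order $k$) if $J^kf$ is an injective immersion of $\mathbb T^p$. It is *asymmetric* if the only motions that preserve its periodic lift to $\mathbb R^d$ are the lattice translations. Here motions are translations for Vehicle I and orientation preserving isometries for Vehicle II.

**Theorem 1.** *The recognizable terrains form an open dense subset of $H$. Every asymmetric analytic terrain is recognizable at all sufficiently large orders.*

*Proof.* Openness holds because embeddings are open in $C^1$. For density, perturb $f$ by a trigonometric polynomial of fixed degree. Take the degree so large that the derivatives of order at most $k+1$ at any two distinct points can be prescribed freely. Each failure of recognizability imposes independent affine conditions on the perturbation, which depend in a $C^1$ way on some parameters. When conditions outnumber parameters, the failing perturbations form a null set.

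For Vehicle I, a double point or a null tangent direction imposes $\binom{d+k}{d}>2d$ conditions, with at most $2d$ parameters.

For Vehicle II, a double point with distinct positions imposes at least $10$ conditions, with $6$ parameters. A tangent direction at $q$ corresponds to an infinitesimal motion $\mathsf K$, and the derivative of $J^kf$ in that direction is $J^k(\mathsf Kf)(q)$. If $\mathsf K(x)\ne0$, its vanishing imposes at least $10$ conditions, with $5$ parameters. In every remaining failure, the cubic Taylor polynomial at some $x$ is invariant under a nontrivial rotation. Then the gradient vanishes, and so does either the traceless Hessian or the third derivative. These are at least $4$ conditions, with $2$ parameters. This proves density.

Now let $f$ be analytic and asymmetric. The compact sets of unit tangent vectors annihilated by $DJ^kf$ decrease with $k$. A vector in all of them would give $\mathsf Kf\equiv0$, contradicting asymmetry. So some $J^{k_0}f$ is an immersion, and it separates distinct poses closer than some $\eta>0$. The compact sets of pairs at distance at least $\eta$ with equal signatures also decrease with $k$. A pair in all of them would give a symmetry, by analytic continuation. Hence these sets are eventually empty. ∎

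## 3. A Finite Dimensional Learning Law

The estimator does not track the position. It learns moments of the signature $Jf(q)$ at a uniformly distributed pose $q$. For a large integer $N$, set

$$\omega=N^{-s-2-p/2},\qquad \tau'=\omega^2N^{-3},\qquad \tau=\omega^2(\tau')^{\nu}.$$

### 3.1 Probing the Signature

Choose $u^0\in U$ and $v>0$ such that $u^i=u^0+ve_i\in U$ for all $i\in\mathcal I$. Let $\mathcal L_0$ and $\mathcal L_i=\mathcal L_0+vV_i$ be the generators of (1.1) under these commands. For each of them, $0<t\le1$ and $0\le j\le\nu$, we have

$$\|e^{t\mathcal L}\varphi\|_{C^j}\le C\|\varphi\|_{C^j},\quad \|e^{t\mathcal L}\varphi-\varphi\|_{C^j}\le C\sqrt t\,\|\varphi\|_{C^{j+1}},\quad \|e^{t\mathcal L}\varphi\|_{C^j}\le Ct^{-j/2}\|\varphi\|_\infty. \tag{3.1}$$

The first two bounds follow by differentiating the flow of (1.1) in its initial condition. The third is the smoothing estimate for uniformly parabolic equations with smooth coefficients [17, Ch. 9].

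A *probe* consists of $\nu$ slots of length $\tau$, followed by an interval of length $\tau'$ with command $u^0$. In each slot we draw $\zeta$ uniformly from $\{0\}\cup\mathcal I$, independently, and command $u^\zeta$. With $\Delta Y$ the increment of $Y$ over the slot, we record

$$X_i=\frac{|\mathcal I|+1}{v\tau}\big(1_{\zeta=i}-1_{\zeta=0}\big)\quad(i\in\mathcal I),\qquad X_*=\frac{\Delta Y}{\tau}.$$

Suppose that the terrain is $g$, and let $|\alpha|\le k+1$. The operator of multiplication by $V^\alpha g$ is an iterated commutator $[V_{j_1},[\dots,[V_{j_l},g]]]$. Expand it, substituting $V_2=V_3V_1-V_1V_3$ for the car. The result is a signed sum of words, each with one letter $g$ and at most $\nu-1$ letters $V_i$, $i\in\mathcal I$.

In each word, replace the $j$th letter by a statistic of the $j$th slot, using $X_i$ for $V_i$ and $X_*$ for $g$. Call the resulting random variable $Z_\alpha$. The output of the probe is $Z=(Z_\alpha)\in\mathbb R^{d'}$. Since the steering does not depend on $Y$, each realization of $Z$ is an affine function of $g$. It is thus defined for complex $g$ as well.

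**Lemma 1.** *Let a probe start at pose $q$ and end at pose $q'$. For complex $g\in C^\nu$ and bounded measurable $\varphi$,*

$$\big|\mathbb E[(Z-Jg(q))\varphi(q')\mid q]\big|\le C\omega\|g\|_{C^\nu}\|\varphi\|_\infty.$$

*Proof.* Associate with a slot statistic $X$ the operator $\varphi\mapsto\mathbb E[X\varphi(q_\tau)\mid q_0=\cdot\,]$. By Duhamel's formula, the operator of $X_i$ is

$$\frac{e^{\tau\mathcal L_i}-e^{\tau\mathcal L_0}}{v\tau}=\frac1\tau\int_0^\tau e^{t\mathcal L_i}V_i\,e^{(\tau-t)\mathcal L_0}\,dt.$$

The operators of $X_*$ and of the constant $1$ are the averages over $\zeta$ of $\tau^{-1}\int_0^\tau e^{t\mathcal L_\zeta}g\,e^{(\tau-t)\mathcal L_\zeta}dt$ and of $e^{\tau\mathcal L_\zeta}$. By the Markov property, the operators of successive slots compose.

The operator produced by a word is therefore an average of copies of that word, with at most $2\nu$ factors $e^{t\mathcal L}$, $t\le\tau$, inserted. Delete these factors one at a time. The word uses at most $\nu-1$ derivatives, and a deletion uses one more. By (3.1), the total error has norm at most $C\sqrt\tau\|g\|_{C^\nu}$ from $C^\nu$ to $C^0$.

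So, over the $\nu$ slots, the operators of $Z_\alpha$ and of $V^\alpha g(q)$ are both within this error of multiplication by $V^\alpha g$. Apply them to $e^{\tau'\mathcal L_0}\varphi$. The last bound in (3.1) and the identity $\sqrt\tau(\tau')^{-\nu/2}=\omega$ finish the proof. ∎

### 3.2 The Estimator

Let $\mathcal K_N$ be the RKHS on $\mathbb R^{d'}$ with kernel $(1+z\cdot z')^N$. It consists of the polynomials $P=\sum P_\gamma z^\gamma$ of degree at most $N$, with

$$\|P\|^2_{\mathcal K_N}=\sum_\gamma\frac{\gamma!\,(N-|\gamma|)!}{N!}|P_\gamma|^2\le\sum_\gamma|P_\gamma|^2. \tag{3.2}$$

We extend its inner product $(\cdot,\cdot)$ bilinearly to complex polynomials.

At each integer time $i-1$ the vehicle starts a *round* of $N$ consecutive probes, with outputs $Z_1,\dots,Z_N$. It then commands $u^0$ until time $i$. The learning law is

$$\kappa_i(z)=\prod_{j=1}^N(1+z\cdot Z_j),\qquad \hat\mu_i=\hat\mu_{i-1}+\frac1i(\kappa_i-\hat\mu_{i-1}),\qquad\hat\mu_0=0. \tag{3.3}$$

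The polynomial $\kappa_i$ stands in for the kernel centered at the current signature. The law stores $O(N^{d'})$ numbers.

Let $\mu(g)$ be the expectation of $\kappa_1$ when the terrain is $g$. It is a known continuous function of $g$, and $\mu(g\circ G)=\mu(g)$ for $G\in\mathcal G$. The map at time $T$ is a measurable choice of

$$\hat f\in\operatorname*{argmin}_{g\in\mathcal B_R}\|\hat\mu_{\lfloor T\rfloor}-\mu(g)\|_{\mathcal K_N}, \tag{3.4}$$

which exists by compactness.

**Lemma 2.** *For $f\in\mathcal B_R$, $T\ge1$ and large $N$, we have $\mathbb E\|\mu(\hat f)-\mu(f)\|_{\mathcal K_N}\le N^{CN}T^{-1/2}$.*

*Proof.* Identify $\mathcal K_N$ with the symmetric tensors in $(\mathbb R^{1+d'})^{\otimes N}$. Then $\kappa_1$ is the orthogonal projection of $\bigotimes_j(1,Z_j)$. Given the past, $1+|Z_j|^2$ has expectation at most $N^C$. Therefore

$$\mathbb E\|\kappa_1\|_{\mathcal K_N}^2\le\mathbb E\prod_j(1+|Z_j|^2)\le N^{CN}. \tag{3.5}$$

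The same bound holds for bounded complex terrains.

The fields $V_i$ are divergence free. Hence Haar measure is invariant, and the transition operator of a unit interval contracts mean zero functions in $L^2$ by a factor $e^{-c}$. By the Markov property, for $i<i'$,

$$|\mathbb E(\kappa_i-\mu(f),\kappa_{i'}-\mu(f))|\le e^{-c(i'-i-1)}N^{CN}.$$

Summing gives $\mathbb E\|\hat\mu_{\lfloor T\rfloor}-\mu(f)\|_{\mathcal K_N}^2\le N^{CN}/T$. By (3.4), $\|\mu(\hat f)-\mu(f)\|_{\mathcal K_N}\le2\|\hat\mu_{\lfloor T\rfloor}-\mu(f)\|_{\mathcal K_N}$. ∎

### 3.3 The Effect of Drift within a Round

The bias caused by drift is only polynomially small in $N$, whereas $\lambda(N)$ may be far smaller. We therefore also bound the *difference* of the biases of two terrains.

**Lemma 3.** *Let $\mathcal N\subseteq\mathcal B_R$ be convex, and let $\Gamma=\{Jg(q):g\in\mathcal N,\ q\in\mathbb T^p\}$. Let $P$ be a complex polynomial of degree at most $N$. Suppose that $\|P\|_{\mathcal K_N}\le C_1^N$, and that $|P|\le C_1$ on the complex $1/N$-neighborhood of $\Gamma$. Put*

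$$\mathcal E(g)=(P,\mu(g))-\int P(Jg)\,dq.$$

*For large $N$ and $f,g\in\mathcal N$, with constants depending on $C_1$,*

$$|\mathcal E(g)|\le CN\omega,\qquad|\mathcal E(g)-\mathcal E(f)|\le CN^{-s-p/2}\|g-f\|_{C^\nu}.$$

*Proof.* For every $z\in\mathbb C^{d'}$,

$$(P,\kappa_1)=\sum_{l=0}^N\frac1{l!}\binom Nl^{-1}\sum_{j_1<\dots<j_l}D^lP(z)[Z_{j_1}-z,\dots,Z_{j_l}-z]. \tag{3.6}$$

Indeed, both sides are symmetric and affine in each $Z_j$. They agree when all the $Z_j$ are equal, by the reproducing property and Taylor's formula.

Let $g$ be any complex function within $c/N$ of $\mathcal N$ in $C^\nu$. Condition on $q_0$ and take $z=Jg(q_0)$. Cauchy's estimates bound each partial derivative of $P$ of order $l$ at $z$ by $C\,l!\,(CN)^l$.

Let $\mathcal A$ be the event that every probe ends within distance $\omega$ of $q_0$. If a probe starts at a pose $q$ within $\omega$ of $q_0$, Lemma 1 gives $|\mathbb E[(Z-z)\varphi(q')\mid q]|\le C\omega\|\varphi\|_\infty$. Condition backwards through the probes, including the indicators that define $\mathcal A$ in the test function $\varphi$. This gives

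$$\Big|\mathbb E\Big[1_{\mathcal A}\prod_{i=1}^l(Z_{j_i}-z)_{\alpha_i}\,\Big|\,q_0\Big]\Big|\le(C\omega)^l.$$

By (3.6), the contribution of $\mathcal A$ to $\mathcal E(g)=\mathbb E[(P,\kappa_1)-P(z)]$ is at most $C\sum_{l\ge1}(CN\omega)^l\le CN\omega$.

A round lasts at most $C\omega^2N^{-2}$, so $\mathbb P(\mathcal A^c)\le Ce^{-cN^2}$. By (3.5) and the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes at most $N^{CN}e^{-cN^2}\le\omega$.

Thus $|\mathcal E|\le CN\omega$ on the complex $c/N$-neighborhood of $\mathcal N$. Since $\mathcal E$ is a polynomial in $g$, Cauchy's estimate bounds its derivative on $\mathcal N$ by $CN^2\omega=CN^{-s-p/2}$. Convexity gives the second claim. ∎

## 4. Uniqueness and Stability

In this section $\mathcal F\subseteq\mathcal B_R$ is a set of recognizable terrains that is closed in $L^2$, and hence compact in $C^\nu$. We write

$$\Delta=\|\mu(f)-\mu(g)\|_{\mathcal K_N}.$$

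### 4.1 Uniqueness

**Lemma 4.** *For every $\eta>0$ there are $\gamma>0$ and $N_0$ with the following property. If $N\ge N_0$, $f\in\mathcal F$, $g\in\mathcal B_R$ and $\Delta\le\gamma$, then $\|f-g\circ G\|_{C^\nu}<\eta$ for some $G\in\mathcal G$.*

*Proof.* Otherwise there are counterexamples with $N\to\infty$ and $\Delta\to0$. A subsequence converges in $C^\nu$ to $f\in\mathcal F$ and $g\in\mathcal B_R$ lying in different orbits of $\mathcal G$. Apply (3.2) and Lemma 3 to a fixed polynomial $P$. In the limit, $\int P(Jf)=\int P(Jg)$. So $Jf$ and $Jg$ have the same distribution, and therefore the same range.

The map $\chi=(J^kf)^{-1}\circ J^kg$ is then well defined and $C^1$, and $Jg=(Jf)\circ\chi$. By (2.2), $V_jJ^kg=(V_jJ^kf)\circ\chi$. The chain rule and the injectivity of $DJ^kf$ give

$$D\chi\,\mathsf V=\mathsf V\circ\chi,$$

where $\mathsf V$ is the matrix with columns $V_1,\dots,V_p$.

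For Vehicle I this says $D\chi=I$. For Vehicle II, $\mathsf V(q)=\mathsf R(q_3)$ is the rotation through $q_3$ about the third axis, so $D\chi=\mathsf R(\chi_3-q_3)$. The third row shows that $\chi_3-q_3$ is constant. Thus $D\chi$ is a constant rotation, and it has integer entries because $\chi$ is a map of the torus. In both cases $g=f\circ G$ for some $G\in\mathcal G$, a contradiction. ∎

### 4.2 Coordinates Computed from the Signature

Fix $f_*\in\mathcal F$. Since $J^kf_*$ is an embedding, each $e^{\mathrm iq_i}$ is a $C^1$ function of $J^kf_*(q)$. Approximate these functions in $C^1$ by complex polynomials $Q_i$. For a small fixed $\eta_0>0$ we obtain

$$\|e^{-\mathrm iq_i}Q_i(J^kg)-1\|_{C^1}\le\eta_0,\qquad 1\le i\le p,\quad g\in\mathcal N,$$

where $\mathcal N$ is the intersection of $\mathcal B_R$ with a small open $C^\nu$ ball about $f_*$. Define

$$\phi_g(q)_i=q_i+\operatorname{Arg}\big(e^{-\mathrm iq_i}Q_i(J^kg(q))\big),\qquad\psi_g=\phi_g^{-1}.$$

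Both maps are diffeomorphisms within $C\eta_0$ of the identity in $C^1$, and they are bounded in $C^{\nu-k}$. In these coordinates the terrain and the frame are represented by

$$F_g=g\circ\psi_g,\qquad\Omega_g=\mathsf V(\psi_g)^TD\psi_g=\Lambda_g^{-1}\circ\psi_g,\qquad\text{where }\Lambda_g=D\phi_g\,\mathsf V.$$

Let $\Pi_n$ be the projection onto the frequencies $|m|\le n$, and write $|\varphi|_n=\|\Pi_n\varphi\|$.

**Lemma 5.** *There is $L\ge1$ such that, for large $N$, $n=\lfloor N/L\rfloor$ and $f,g\in\mathcal N$,*

$$|F_g-F_f|_{4n}+|\Omega_g-\Omega_f|_{4n}\le C^n\Delta+Cn^{-s}\|g-f\|_{H^s}.$$

*Proof.* Since $\det\Lambda_g=\det D\phi_g$, the $m$th Fourier coefficients of $F_g$ and $\Omega_g$ are

$$\int g\,\det\Lambda_g\,e^{-\mathrm im\cdot\phi_g}\,dq,\qquad\int\operatorname{adj}\Lambda_g\,e^{-\mathrm im\cdot\phi_g}\,dq.$$

With $Q_i$ evaluated at $J^kg$, we have $e^{\mathrm i\phi_{g,i}}=Q_i/|Q_i|$ and $(\Lambda_g)_{ij}=\operatorname{Im}(\bar Q_iV_jQ_i)/|Q_i|^2$. By (2.2), each scalar integrand is therefore $\Psi(Jg)$, where

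$$\Psi=P_0\prod_{i=1}^p(Q_i^\sharp)^{|m_i|}(1-h_i)^{-1-|m_i|/2},\qquad h_i=1-Q_i\bar Q_i.$$

Here $\bar Q_i$ is the polynomial with conjugate coefficients, and $Q_i^\sharp$ is $\bar Q_i$ or $Q_i$ according to the sign of $m_i$. The polynomial $P_0$ comes from a fixed finite list.

Let $\Gamma$ be as in Lemma 3. Fix a bounded complex neighborhood $\mathcal O$ of its closure on which $|h_i|\le1/4$. For $|m|\le4n$, Cauchy's estimate on $|h|=1/2$ bounds the $l$th Taylor coefficient of $(1-h)^{-1-|m_i|/2}$ by $2^{3n+l}$.

Truncate each of these series at degree $L_0n$. This gives a polynomial $P$ with $|P-\Psi|\le C_0^n2^{-L_0n}$ on $\mathcal O$, where $C_0$ does not depend on $L_0$. Fix $L_0$ so that this error is at most $e^{-n}$. Then fix $L$ so that $\deg P\le Ln$.

On the unit polydisc $|P|\le C^n$. Hence $\|P\|_{\mathcal K_N}\le C^n$, by (3.2) and Parseval's identity. The function $Q_i^\sharp(1-h_i)^{-1/2}$ has modulus one on $\Gamma$, so its modulus is at most $1+C/N$ on the $1/N$-neighborhood of $\Gamma$. Thus $\Psi$ and $P$ are bounded there by a constant, and Lemma 3 applies. Also $|\nabla(P-\Psi)|\le Ce^{-n}$ on $\Gamma$, which contains the segment from $Jf(q)$ to $Jg(q)$. It follows that

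$$\Big|\int\Psi(Jg)-\int\Psi(Jf)\Big|\le C^n\Delta+Cn^{-s-p/2}\|g-f\|_{C^\nu}.$$

Sum the squares over the $O(n^p)$ frequencies and use $H^s\hookrightarrow C^\nu$. ∎

### 4.3 Closing the Loop

The matrix $\Omega_g$ records how a small step in the coordinates of Section 4.2 moves the vehicle in its own frame. We now integrate this local information over the torus.

**Theorem 2.** *For all large $N$, all $f\in\mathcal F$ and all $g\in\mathcal B_R$,*

$$\varrho(f,g)\le C^N\|\mu(f)-\mu(g)\|_{\mathcal K_N}+C\lambda(cN).$$

*Proof.* *Step 1: fixing the translation.* Suppose first that $f$ and $g$ lie in a sufficiently small neighborhood $\mathcal N'\subseteq\mathcal N$ of $f_*$. Let $\theta$ be the mean of the first $d$ components of $\psi_g-\psi_f$. It is small, so $g(\cdot+\theta)\in\mathcal N$. Replacing $g$ by this translate subtracts $\theta$ from the first $d$ components of $\psi_g$, and changes neither $\Delta$ nor $\varrho(f,g)$. We may thus assume that the first $d$ components of the periodic function $w=\psi_g-\psi_f$ have mean zero.

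Put $\delta=g-f$. With $n$ and $C^n$ as in Lemma 5, set

$$\mathcal D=C^n\Delta+n^{-k}\|\delta\|_{H^k}+n^{-k-1}\|\delta\|_{H^{k+1}}+n^{-s}\|\delta\|_{H^s}.$$

We have $w\circ\phi_g=\psi_f\circ\phi_f-\psi_f\circ\phi_g$, so $|w\circ\phi_g|\le C|J^k\delta|$ pointwise. Also $|\Lambda_g^{-1}-\Lambda_f^{-1}|\le C|J\delta|$, and $\Lambda_f^{-1}$ is Lipschitz. Hence

$$\|w\|\le C\|\delta\|_{H^k},\qquad\|\Omega_g-\Omega_f\|\le C\|\delta\|_{H^{k+1}}. \tag{4.1}$$

We also use the product rule

$$|M\varphi|_n\le C\|M\|_{C^j}\big(|\varphi|_{2n}+n^{-j}\|\varphi\|\big). \tag{4.2}$$

To prove it, use Jackson's theorem to find $M_n=\Pi_nM_n$ with $\|M-M_n\|_\infty\le Cn^{-j}\|M\|_{C^j}$. Then note that $\Pi_n(M_n\varphi)=\Pi_n(M_n\Pi_{2n}\varphi)$.

*Step 2: the distortion.* We claim that $|w|_{2n}\le C\mathcal D$. For Vehicle I, $Dw=\Omega_g-\Omega_f$ and $w$ has mean zero, so Lemma 5 gives the claim.

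For Vehicle II, the identity $D\psi_g=\mathsf R(\psi_{g,3})\Omega_g$ gives

$$Dw=\mathsf R(\psi_{g,3})(\Omega_g-\Omega_f)+w_3M,\qquad M=\Big(\int_0^1\mathsf R'(tw_3)\,dt\Big)D\psi_f.$$

The matrices $\mathsf R(\psi_{g,3})$ and $M$ are bounded in $C^{k+1}$, since $\nu-k=k+3$. The third row says that $Dw_3$ is the third row of $\Omega_g-\Omega_f$. Thus $|w_3-\bar w_3|_{4n}\le C\mathcal D$, where $\bar w_3$ is the mean of $w_3$. Now (4.1), (4.2) and Lemma 5 yield

$$|Dw-\bar w_3M|_{2n}\le C\mathcal D.$$

The mean of $Dw$ is zero, while $M$ is uniformly within $C\eta_0$ of the nonzero matrix $\mathsf R'(0)$. Taking means gives $|\bar w_3|\le C\mathcal D$. Hence $|Dw|_{2n}\le C\mathcal D$, and the claim follows.

*Step 3: the terrain.* We have

$$\delta\circ\psi_g=F_g-F_f-M'\cdot w,\qquad M'=\int_0^1\nabla f(\psi_f+tw)\,dt,$$

and $M'$ is bounded in $C^k$. Lemma 5, Step 2, (4.1) and (4.2) give $|\delta\circ\psi_g|_n\le C\mathcal D$. The frequencies of $\delta\circ\psi_g$ above $n$ contribute at most $Cn^{-k}\|\delta\|_{H^k}$. Therefore $\|\delta\|\le C_2\mathcal D$ for some $C_2\ge1$.

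Let $b=1/(6C_2)$ and split $\delta$ at frequency $bn$. By (2.1), for $1\le j\le s$ and large $n$,

$$n^{-j}\|\delta\|_{H^j}\le b\|\delta\|+2R\lambda(bn),$$

where the $H^j$ norm has Fourier weights $\langle m\rangle^j$. Insert this in the three Sobolev terms of $\mathcal D$ and absorb $\|\delta\|/2$ on the left. This proves the theorem for $f,g\in\mathcal N'$.

*Step 4: the general case.* Finitely many neighborhoods $\mathcal N'$ cover $\mathcal F$. There is $\eta>0$ such that the $\eta$-ball in $\mathcal B_R$ about each $f\in\mathcal F$ lies in one of them. Take $\gamma$ from Lemma 4. If $\Delta\le\gamma$, the preceding steps apply to $f$ and some $g\circ G$. If $\Delta>\gamma$, the bound holds because $\varrho$ is bounded on $\mathcal B_R$. ∎

**Theorem 3.** *Assume (2.1). Let $\mathcal F$ be a set of recognizable terrains that is bounded in $H$ and closed in $L^2$. There are $C,n_0$ such that, for all $T\ge1$ and all integers $n\ge n_0$,*

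$$\mathcal R_T(\mathcal F)\le C\big(\lambda(n)+n^{Cn}T^{-1/2}\big).$$

*Proof.* Use the estimator (3.3)–(3.4) with $N=\lceil n/c\rceil$, where $c$ is the constant of Theorem 2. Apply that theorem with $g=\hat f$, and then Lemma 2. ∎

## 5. Lower Bounds for Arbitrary Steering Laws

### 5.1 Comparison of Two Filters

Consider the following system, with $x_t\in\mathbb T$ and an arbitrary initial law:

$$dx_t=b_t\,dt+\sigma\,dW_t,\qquad d\mathbf Y_t=\big(\mathbf h_t(x_t)+a\,\mathbf e\cos nx_t\big)dt+d\boldsymbol\beta_t. \tag{5.1}$$

Here $\mathbf e$ is a fixed vector, and the components of $\mathbf h_t$ are trigonometric polynomials of degree at most a fixed $L\ge1$. Their coefficients and the drift $b_t$ are bounded, progressively measurable functionals of $\mathbf Y$. Constants below depend on these functionals only through their bounds. Let $P_a^\ell$ be the joint law of $\mathbf Y_{[0,\ell]}$ and $x_\ell$. Distances between laws are measured in $L^1$.

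**Lemma 6.** *There is $c_0>0$ such that, for large $n$, all integers $\ell\ge2$ and $0\le a\le1$,*

$$\|P_a^\ell-P_{-a}^\ell\|_{L^1}\le Ca+\ell\,n^{-c_0n}.$$

*Proof.* Set the amplitude to zero on $[0,1]$ and on $[\ell-1,\ell]$. By Girsanov's theorem and Pinsker's inequality, this changes each law by at most $Ca$. Let $\mathbf h^\pm$ be the resulting observation functions.

*Step 1: the filters.* We work under the reference measure that makes $\mathbf Y$ a Brownian motion independent of $(x_0,W)$. The unnormalized conditional laws $\rho^\pm_t$ of $x_t$ are obtained by weighting the signal paths with the Girsanov density [18, Ch. 3]. The distance to be bounded is $\mathbb E\|\rho_\ell^+-\rho_\ell^-\|_{L^1}$. The Fourier coefficients of $\rho=\rho^\pm$ solve the Zakai equation

$$d\rho_m=-\big(\tfrac12\sigma^2m^2+\mathrm imb_t\big)\rho_m\,dt+(\mathbf h^\pm\rho)_m\cdot d\mathbf Y. \tag{5.2}$$

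Its solution operators $\Phi^\pm_{t,j}$, from time $j$ to time $t$, preserve positivity and expected mass. They are therefore contractions for the norm $\mathbb E\|\cdot\|_{L^1}$, also on complex data known at time $j$. By Jensen's inequality, they are bounded in mean square on $L^2$ over bounded time intervals.

*Step 2: frequencies far from $n\mathbb Z$.* Start (5.2) from a probability measure and put $e_m(t)=\mathbb E|\rho_m(t)|^2$. Then $e_m(0)\le1$ and $e_m(t)\le e^{Ct}$. Itô's formula gives

$$\dot e_m\le-\sigma^2m^2e_m+C\sum_{i\in\mathcal S}e_{m-i},\qquad\mathcal S=\{-L,\dots,L\}\cup\{\pm n\}.$$

The drift has disappeared from this inequality. Iterating its integral form gives

$$e_m(t)\le\sum_{l\ge0}\frac{(Ct)^l}{l!}\sum_{m_0,\dots,m_l}\exp\big(-\sigma^2t\min_im_i^2\big),$$

where the inner sum runs over paths from $m_0=m$ with steps in $\mathcal S$. Suppose that every such path with fewer than $l_0$ steps stays in $\{|m'|\ge K\}$. Then

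$$e_m(t)\le C\big(e^{-\sigma^2K^2}+C^{l_0}/l_0!\big),\qquad1\le t\le2. \tag{5.3}$$

Let $\mathcal M=\{m:\operatorname{dist}(m,n\mathbb Z)\ge n/2-L\}$, and assume $n\ge8L$. Steps $\pm n$ do not change the distance to $n\mathbb Z$. For $m\in\mathcal M$ we may therefore take $K=n/4$ and $l_0=\lfloor n/(8L)\rfloor$. For every $m$ we may take $K=|m|/2$ and $l_0=\lfloor|m|/(2n)\rfloor$. The second choice shows that $\sum_me_m$ is bounded on $[1,2]$. Using the first choice for $|m|\le n^2$ and the second for $|m|>n^2$, we get

$$\sum_{m\in\mathcal M}e_m(t)\le n^{-cn},\qquad1\le t\le2. \tag{5.4}$$

If the amplitude vanishes during the first unit of time, the steps $\pm n$ are absent. Taking $K=|m|/2$ and $l_0=\lfloor|m|/(2L)\rfloor$ then gives

$$\sum_{|m|\ge n/2}e_m(1)\le n^{-cn}. \tag{5.5}$$

These estimates can be restarted at any integer time, conditionally on the past. Their right sides are then multiplied by the square of the mass at that time. This mass has expectation one.

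*Step 3: exchanging the two signs.* Let $\mathsf S$ be the Fourier multiplier with symbol $(-1)^{\lfloor m/n+1/2\rfloor}$. It anticommutes with multiplication by $\cos nx$. It commutes with multiplication by $\mathbf h_t$ on frequencies outside $\mathcal M$. Hence

$$\|\mathsf S(\mathbf h^+\rho)-\mathbf h^-\mathsf S\rho\|^2\le C\sum_{m\in\mathcal M}|\rho_m|^2.$$

For $1\le j<\ell$, consider $\Xi_t=\mathsf S\rho_t^+-\Phi^-_{t,j}\mathsf S\rho_j^+$ on $[j,j+1]$. It starts at zero and solves (5.2) for $\mathbf h^-$, with the additional term $(\mathsf S(\mathbf h^+\rho^+)-\mathbf h^-\mathsf S\rho^+)\cdot d\mathbf Y$.

Condition on time $j-1$. Itô's formula, Gronwall's inequality and (5.4) bound the conditional mean of $\|\Xi_{j+1}\|^2$ by $n^{-cn}$ times the squared mass of $\rho^+_{j-1}$. Taking square roots and then expectations gives $\mathbb E\|\Xi_{j+1}\|_{L^1}\le n^{-cn}$. By the contraction property,

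$$\mathbb E\|\mathsf S\rho^+_{j+1}-\rho^-_{j+1}\|_{L^1}\le\mathbb E\|\mathsf S\rho^+_j-\rho_j^-\|_{L^1}+n^{-cn}.$$

Finally, $\rho_1^+=\rho_1^-$, and $\mathsf S$ is the identity on $|m|<n/2$. By (5.5), $\mathbb E\|\mathsf S\rho^+_j-\rho_j^+\|_{L^1}\le n^{-cn}$ for $j=1$ and $j=\ell$. Adding these bounds proves the lemma. ∎

### 5.2 The Minimax Lower Bound

**Theorem 4.** *Assume (2.1), and let $\mathcal F$ have nonempty interior in $H$. There are $c,n_0$ such that, for all $T\ge1$ and all integers $n\ge n_0$,*

$$\mathcal R_T^+(\mathcal F)\ge c\min\{\lambda(n),\ n^{cn}T^{-1/2}\}.$$

*Proof.* By Theorem 1, the interior of $\mathcal F$ contains a recognizable trigonometric polynomial $f_0$. We compare the terrains $f_{\pm a}=f_0\pm a\cos nx_1$.

*Reduction to one dimension.* Reveal the random seed, and the initial values and driving noises of the pose coordinates $q_2,\dots,q_p$. Their law does not depend on the terrain. Given them, these coordinates and the drift of $x_1$ are functionals of the measurements. After each channel of $(Y,Y')$ is divided by its noise level, the system has the form (5.1). The bounds on its coefficients do not depend on the strategy. With $c_0$ from Lemma 6 and a small $c_1>0$, set

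$$\ell=\lfloor n^{c_0n/4}\rfloor,\qquad a=c_1\min\{\lambda(n),\ \ell^{1/6}T^{-1/2}\}.$$

Then $\|f_{\pm a}-f_0\|_H\le c_1$, so $f_{\pm a}\in\mathcal F$.

*Separation.* For large $n$, orthogonality of frequencies gives

$$\|f_a-f_{-a}\circ G\|^2=\|f_0-f_0\circ G\|^2+a^2\|\cos nx_1+(\cos nx_1)\circ G\|^2.$$

If $G$ is a translation of length at most $1/n$, the second term is at least $a^2$. Since $f_0$ is recognizable, it has no symmetry in $\mathcal G$ and no identically vanishing directional derivative. So for every other $G$ the first term is at least $c/n^2$, which exceeds $a^2$ by (2.1). Hence $\varrho(f_a,f_{-a})\ge a$.

It remains to show that the two laws of the data are at $L^1$ distance at most $1$. The two-point bound [19, Ch. 2] then gives risk at least $a/4$, which proves the theorem.

*Short horizons.* If $T\le\ell^3$, apply Lemma 6 with horizon $\ell^3$. The distance is at most $Ca+1/\ell\le1$.

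*Long horizons.* If $T>\ell^3$, then $a\le1/\ell$. Reveal also $x_1$ at all multiples of $\ell$. Given the past, each block of length $\ell$ is again an experiment of the form (5.1).

In one block, under amplitude zero, put

$$M_t=\int_0^t\cos(nx_{t'})\,\mathbf e\cdot d\boldsymbol\beta_{t'},\qquad S=\mathbb E[M_\ell\mid\mathbf Y_{[0,\ell]},x_\ell].$$

The density $\mathsf L_\alpha=dP_\alpha^\ell/dP_0^\ell$ is the conditional expectation of $E_\ell$, where $E_t=\exp(\alpha M_t-\alpha^2\langle M\rangle_t/2)$. We have $E_\ell-1-\alpha M_\ell=\alpha\int_0^\ell(E_t-1)\,dM_t$ and $\mathbb E(E_t-1)^2\le e^{C\alpha^2t}-1$. Therefore

$$\|\mathsf L_\alpha-1-\alpha S\|_{L^2}\le C\alpha^2\ell,\qquad|\alpha|\le1/\ell. \tag{5.6}$$

Lemma 6 gives $\|\mathsf L_{1/\ell}-\mathsf L_{-1/\ell}\|_{L^1}\le C/\ell$. Together with (5.6), this implies $\mathbb E|S|\le C$. The Burkholder inequality gives $\mathbb ES^4\le C\ell^2$. By Hölder's inequality,

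$$\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}\le C\ell^{2/3}.$$

Using (5.6) again, the Kullback–Leibler divergence of $P^\ell_{\pm a}$ from $P_0^\ell$ is at most $\|\mathsf L_{\pm a}-1\|_{L^2}^2\le Ca^2\ell^{2/3}$. The chain rule over $\lceil T/\ell\rceil$ blocks bounds the total divergence by $CTa^2\ell^{-1/3}\le Cc_1^2$. For small $c_1$, Pinsker's inequality puts both laws within $1/2$ of the law for $f_0$. ∎

## 6. Convergence Rates for Particular Kernels

By Theorem 1, every terrain in an open dense subset of $H$ is the center of a closed ball of recognizable terrains. Such a ball satisfies the hypotheses of both Theorems 3 and 4.

**Theorem 5.** *Assume (2.1), and let $\mathcal F$ be a closed ball in $H$, of positive radius, consisting of recognizable terrains. For either vehicle, the following hold as $T\to\infty$, for both $\mathcal R_T(\mathcal F)$ and $\mathcal R_T^+(\mathcal F)$.*

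*(a) If $\lambda(t)=t^{-r}$ with $r>\nu+d/2$, the risk has exact order $(\log\log T/\log T)^r$.*

*(b) For the periodized Gaussian kernel, the risk lies between*
$$T^{-1/2}\exp\big(c\sqrt{\log T}\,\log\log T\big)\quad\text{and}\quad T^{-1/2}\exp\big(C\sqrt{\log T}\,\log\log T\big).$$

*(c) In general, let*
$$\Theta=\liminf_{n\to\infty}\frac{\log(1/\lambda(n))}{n\log n}.$$
*The risk is $O(T^{-\alpha})$ for some $\alpha>0$ if and only if $\Theta>0$. It is $O(T^{-\alpha})$ for every $\alpha<1/2$ if and only if $\Theta=\infty$.*

*Proof.* We use (1.3). For (a), take $n$ near $b\log T/\log\log T$, with $b$ small for the upper bound and large for the lower bound. For (b), take $n$ near $b\sqrt{\log T}$. Choose $b$ so that $\lambda(n)\le T^{-1/2}$ for the upper bound, and so that $\lambda(n)\ge T^{-1/4}$ for the lower bound.

For (c), let $0<\Theta'<\Theta$ and $0<\eta<1/2$. The largest $n$ with $n^{Cn}\le T^\eta$ gives risk at most $T^{-\eta\Theta'/C+o(1)}+CT^{\eta-1/2}$. This proves both sufficiency claims.

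If $\Theta<\Theta'<\infty$, then $\lambda(n)\ge n^{-\Theta'n}$ for infinitely many $n$. At the times $T=n^{2(c+\Theta')n}$ the risk is at least $cT^{-\Theta'/(2c+2\Theta')}$. The exponent $\Theta'/(2c+2\Theta')$ is less than $1/2$, and it can be made arbitrarily small when $\Theta=0$. ∎

The intermediate regime occurs on the circular track. Restrict the planar kernel $e^{-|x-y|^2/\varsigma^2}$ to the unit circle, instead of periodizing it. Its Fourier coefficients are comparable to $\varsigma^{-2n}/n!$, so $\Theta=1/2$. A polynomial rate is then possible, but the rate $T^{-1/2+o(1)}$ is not.

For the periodized Gaussian kernel, no prior knowledge of the class is needed.

**Theorem 6.** *Let $H$ be the space of the periodized Gaussian kernel. For either vehicle there are strategies, depending only on the model, the kernel and $T$, such that $\mathbb E\,\varrho(f,\hat f)\le T^{-1/2+o(1)}$ for every asymmetric $f\in H$.*

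*Proof.* For $j\ge3$, let $\mathcal F_j$ be the set of $f\in\mathcal B_j$ such that $|J^jf(q)-J^jf(q')|\ge\operatorname{dist}(q,q')/j$ for all poses $q,q'$. These sets are increasing and closed in $L^2$. By Theorem 1, their union contains every asymmetric terrain. Theorem 3, with $k=j$, gives a time $T_j\ge j$ and strategies whose risk over $\mathcal F_j$ is at most $T^{-1/2+1/j}$ for $T\ge T_j$. At horizon $T$, use the strategy for the largest $j$ with $T_j\le T$. ∎

## 7. Conclusions

A drifting vehicle can map a smooth recognizable periodic terrain from a single noisy elevation signal. The kernel method that achieves this works on the space of local signatures, so it never needs the position. The cost of resolving frequency $n$ is a power of $n!$. Neither feedback steering nor an absolute pose sensor with fixed white noise removes this cost. It is small against the spectrum of the periodized Gaussian kernel and dominant against a Sobolev spectrum.

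The results have several limits. The upper bound uses bounded but rapidly switching commands, a known drift intensity, and the smoothness condition (2.1), which we have not optimized. The learning law (3.3) runs online, with polylogarithmic memory for the rates in Theorem 5, but the final fit (3.4) is nonconvex and we claim no efficient algorithm for it. The constants $c$ and $C$ in the exponents of (1.3) are not shown to agree. Passive vehicles, domains with boundary, and drift that vanishes when the vehicle stops are not treated.
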